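# Size and Stability of Cooperative Games with Bounded Dependency Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

A cooperative game has dependency degree at most $d$ if the marginal contribution of each player is affected by at most $d$ other players. We ask how many players can matter in a simple game of this kind, and show that the maximum number of non-dummy players is $\Theta(d^{3/2})$. The answer is $d+1$ for weighted voting games, and $\Theta(d^2)$ for $\{0,1\}$-valued games that need not be monotone. Our main tool is an exchange inequality for monotone games. It also shows that every non-negative superadditive game can be stabilized by a total payment of $O(\sqrt{d+1})$ times the value of the grand coalition. This is tight up to a constant factor, and replaces the number of players by the dependency degree in the known $\sqrt n$ bound. Finally, for simple games we prove that the sorted Shapley values decay exponentially, and we determine, for fixed $d$, the query complexity of the dependency graph up to an additive constant.

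## 1 Introduction

In a cooperative game $(N,v)$, a characteristic function $v$ assigns a value to each coalition of the players $N=\{1,\dots,n\}$. One way to measure the complexity of $v$ is to count, for each player, the other players whose presence can change her marginal contribution. The largest such count is the *dependency degree* of Feige and Izsak (2013). Igarashi, Izsak, and Elkind (2018) brought this parameter to cooperative games. They studied the dependency graphs of simple games and gave fixed-parameter algorithms for several solution concepts.

In general, a small dependency degree places no limit on the size of a game: in an additive game nobody depends on anybody. A simple game is different. It has only one unit of value to hand out, so two players who can both be decisive cannot be entirely unrelated. This suggests a question that, to our knowledge, has not been asked: *how many non-dummy players can a simple game of dependency degree $d$ have?*

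**Our contribution.** Let $M(d)$ denote this maximum. We prove that, for $d\ge3$,
$$
(d/3)^{3/2}\;\le\; M(d)\;\le\;(d+2)\sqrt{(d+1)/2}.
$$
Monotonicity is essential here, since without it the maximum is quadratic.

The upper bound comes from an exchange inequality that holds in all monotone games. The same inequality bounds the subsidy needed to make the core non-empty. In every non-negative superadditive game, simple or not, a total payment of $13\sqrt{d+1}\,v(N)$ suffices, however many players there are. The order $\sqrt d$ is optimal, and the analogous statement for the supermodular degree is false.

We then give two further results on simple games. All but $\varepsilon$ of the Shapley value is held by $O(d\log(2d/\varepsilon))$ players. For fixed $d\ge1$, constructing the dependency graph takes $M(d)\log_2 n+O(1)$ deterministic value queries.

| Quantity | Class of games | Bound |
|---|---|---|
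| Non-dummy players | weighted voting | $d+1$ (Th. 5) |
| Non-dummy players | simple | $\Theta(d^{3/2})$ (Th. 3, 4) |
| Non-dummy players | $\{0,1\}$-valued | $\Theta(d^2)$ (Th. 5) |
| Relative cost of stability | non-negative superadditive | $\Theta(\sqrt d)$ (Th. 7) |
| $m$-th largest Shapley value | simple | at most $2^{-(m-1)/d}$ (Th. 8) |
| Value queries, fixed $d$ | simple | $M(d)\log_2n+O(1)$ (Th. 9) |

*Table 1: Worst-case bounds for games of dependency degree at most $d$, where $d\geq 1$.*

**Related work.** Bounding the number of relevant variables of a Boolean function by a complexity measure is a classical theme (Nisan and Szegedy 1994; Chiarelli, Hatami, and Saks 2020; Wellens 2020). A game of dependency degree $d$ is a polynomial of degree at most $d+1$, so these results give $M(d)=O(2^d)$. Our construction is a variant of the monotone address function (Wegener 1985), with addresses that form a set-pair system in the sense of Bollobás (1965).

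Bachrach et al. (2009; 2018) introduced the cost of stability. They proved that a total payment of $\sqrt n\,v(N)$ stabilizes every non-negative superadditive game, and that projective planes nearly attain this bound. For quorum systems, the corresponding bound on the load appears in Naor and Wool (1998). In terms of $d$, the best earlier bound we know is linear, and follows from LP rounding for welfare maximization (Feige and Izsak 2013). As $d\le n-1$, our theorem implies the $\sqrt n$ bound up to a constant factor. Meir et al. (2013) and Bousquet, Li, and Vetta (2015) bound the cost of stability by width parameters of a communication graph. That graph restricts which coalitions may form, and differs from the dependency graph.

Our argument for the Shapley value is modelled on the frequent-variable lemma of Fredman and Khachiyan (1996). Our query algorithm combines standard techniques for learning monotone functions (Gainanov 1984) and functions with few relevant variables (Damaschke 2000).

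## 2 Preliminaries

A *game* is a function $v:2^N\to\mathbb R$ with $v(\emptyset)=0$. For $i\notin S$ we write $v(i|S)=v(S\cup\{i\})-v(S)$, and we call $i$ a *dummy* if all these numbers are zero. For a vector $x$, let $x(S)=\sum_{i\in S}x_i$.

A game is *monotone* if $S\subseteq T$ implies $v(S)\le v(T)$. It is *superadditive* if $v(S\cup T)\ge v(S)+v(T)$ for all disjoint $S,T$. A non-negative superadditive game is monotone.

A *simple game* is a monotone game with values in $\{0,1\}$. A coalition $S$ is *winning* if $v(S)=1$, *losing* otherwise, and *blocking* if $N\setminus S$ is losing. Player $i$ is a *pivot* for $S$ if $v(i|S)=1$. In a *weighted voting game*, players have non-negative weights, and a coalition wins when its weight reaches a positive quota.

Player $i$ *depends on* $j\ne i$ if $v(i|S\cup\{j\})\ne v(i|S)$ for some $S\subseteq N\setminus\{i,j\}$. This relation is symmetric and defines the *dependency graph*. We write $D(i)$ for the set of neighbors of $i$, and put $D[i]=D(i)\cup\{i\}$ and $D[A]=\bigcup_{i\in A}D[i]$. The *dependency degree* is $\max_i|D(i)|$. The *supermodular degree* is defined in the same way with $>$ in place of $\ne$. If $v$ is a sum of functions, each of which involves only some of the players, then two players can depend on each other only if some summand involves both.

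Part (i) of the next lemma is Lemma 3 of Igarashi, Izsak, and Elkind (2018).

**Lemma 1.** *In every game:*

*(i) $v(i|S)=v(i|S\cap D(i))$ for all $S\subseteq N\setminus\{i\}$;*

*(ii) if $A\cap D[C]=\emptyset$, then for every coalition $T$,*
$$v(T\cup A\cup C)+v(T)=v(T\cup A)+v(T\cup C).$$

*Proof.* For (i), remove the players of $S\setminus D(i)$ one at a time. For (ii), add the players of $A\setminus T$ one at a time to $T$ and to $T\cup C$. None of them belongs to $C$ or has a neighbor in $C$, so by (i) each makes the same contribution in both cases. ∎

**Lemma 2.** *Let $i$ be a pivot for $T$ in a simple game. Then $W_i=(T\cap D(i))\cup\{i\}$ is winning and $B_i=(D(i)\setminus T)\cup\{i\}$ is blocking. Moreover, every minimal winning or minimal blocking coalition that contains $i$ is a subset of $D[i]$.*

*Proof.* Both $W_i\setminus\{i\}$ and $N\setminus B_i$ agree with $T$ on $D(i)$. By Lemma 1(i), $i$ is a pivot for both, which gives the first claim.

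If $W\ni i$ is minimal winning, take $T=W\setminus\{i\}$. Then $W_i\subseteq W$, so $W=W_i$. If $B\ni i$ is minimal blocking, take $T=N\setminus B$. Then $B_i\subseteq B$, so $B=B_i$. ∎

## 3 An Exchange Inequality

Given coalitions $S_1,S_2,B$, define
$$
Z_1=S_1\cap D[S_2\cap B],\qquad Z_2=S_2\cap D[S_1\cap B],\qquad Z=Z_1\cup Z_2 .
$$
Thus a member of one coalition is kept in $Z$ if she is equal or adjacent to a player at which the *other* coalition meets $B$.

**Theorem 1.** *For every monotone game and all coalitions $S_1,S_2,B$,*
$$
v(S_1)+v(S_2)\le v(S_1\cup S_2)+v\big((S_1\cup S_2)\setminus B\big)+v(Z).
$$

*Proof.* Let $P=S_1\setminus B$. We apply Lemma 1(ii) twice.

First, take $T=P\cup Z_2$, $A=S_2\setminus Z_2$ and $C=S_1\cap B$. The definition of $Z_2$ gives $A\cap D[C]=\emptyset$. We have $T\cup A\cup C=S_1\cup S_2$, $T\cup A\supseteq S_2$ and $T\cup C\supseteq S_1$. By monotonicity,
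$$
v(S_1)+v(S_2)\le v(S_1\cup S_2)+v(P\cup Z_2). \tag{1}
$$

Second, take $T=(P\cap Z_1)\cup(Z_2\setminus B)$, $A=P\setminus Z_1$ and $C=Z_2\cap B$. Since $A\subseteq S_1\setminus Z_1$ and $C\subseteq S_2\cap B$, again $A\cap D[C]=\emptyset$. Now $T\cup A\cup C=P\cup Z_2$, $T\cup A\subseteq(S_1\cup S_2)\setminus B$ and $T\cup C\subseteq Z$. As $v(T)\ge0$, we obtain
$$
v(P\cup Z_2)\le v\big((S_1\cup S_2)\setminus B\big)+v(Z). \tag{2}
$$
Substituting (2) into (1) completes the proof. ∎

We will apply the theorem to random coalitions. The *load* of a player in a random coalition is the probability that she belongs to it.

**Lemma 3.** *Let $S_1,S_2,B$ be independent random coalitions. Suppose that each player $u$ has load at most $p_u$ in $S_1$ and in $S_2$, and at most $r_u$ in $B$. Then for every player $i$,*
$$\Pr[i\in Z]\le 2p_i\sum_{u\in D[i]}p_ur_u .$$

*Proof.* We have $i\in Z_1$ exactly when $i\in S_1$ and some $u\in D[i]$ lies in $S_2\cap B$. Use independence and the union bound, and treat $Z_2$ likewise. ∎

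In a simple game, every winning coalition meets every blocking coalition. So a random winning coalition and an independent random blocking coalition have an intersection of expected size at least $1$. The next theorem finds an expected intersection of at least $1/2$ within a single neighborhood.

**Theorem 2.** *In a simple game, let $p_u$ and $r_u$ be the loads of player $u$ in a random winning coalition and in a random blocking coalition, respectively. Then some player $i$ satisfies*
$$\sum_{u\in D[i]}p_ur_u\ge\tfrac12 .$$

*Proof.* Suppose that all these sums are less than $1/2$. Consider the distributions on winning coalitions in which each $u$ has load at most $p_u$. They form a non-empty compact set, so one of them, say $\mu$, minimizes the expected size of the coalition. Let $p'_u\le p_u$ be its loads. These are not all zero, since $\emptyset$ is losing.

Independently draw $S_1$ and $S_2$ from $\mu$, and draw $B$ from the given distribution on blocking coalitions. As $(S_1\cup S_2)\setminus B$ is losing, Theorem 1 gives $2\le 1+0+v(Z)$. Hence $Z$ is always winning.

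By Lemma 3, applied with the loads $p'_u$, we have $\Pr[i\in Z]\le p'_i$ for every $i$, with strict inequality whenever $p'_i>0$. So the distribution of $Z$ lies in the same compact set and has smaller expected size than $\mu$, a contradiction. ∎

## 4 The Size of Simple Games

We can now bound the number of non-dummy players.

**Theorem 3.** *A simple game of dependency degree at most $d$ has at most $(d+2)\sqrt{(d+1)/2}$ non-dummy players.*

*Proof.* Suppose that there are $m\ge1$ non-dummy players. For each of them, fix $W_i$ and $B_i$ as in Lemma 2. Choose a non-dummy player $I$ uniformly at random, and let $p_u$ and $r_u$ be the loads of $u$ in $W_I$ and $B_I$.

We have $W_i\cup B_i=D[i]$ and $W_i\cap B_i=\{i\}$. Thus $u$ belongs to both sets if $i=u$, to one of them if $i\in D(u)$, and to neither otherwise. It follows that $p_u+r_u\le(d+2)/m$, and so $p_ur_u\le(d+2)^2/(4m^2)$. Theorem 2 yields
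$$
\frac12\le\frac{(d+1)(d+2)^2}{4m^2},
$$
which is the claimed bound. ∎

### 4.1 A Matching Construction

For the lower bound, we let some of the players decide which of $k$ committees gets to vote. The key property is that each of them affects the selection of only two committees.

**Example 1.** Let $k\ge2$, $s\ge1$ and $h=\lceil s/2\rceil$. There is a *selector* $a_{ij}$ for each ordered pair of distinct indices $i,j\in\{1,\dots,k\}$, and there are $k$ disjoint *committees* $Y_1,\dots,Y_k$ of $s$ further players each. Let
$$R_i=\{a_{ij}:j\ne i\},\qquad C_i=\{a_{ji}:j\ne i\}.$$
A coalition $S$ wins if, for some $i$, it contains $R_i$ and satisfies at least one of the conditions $S\cap C_i\ne\emptyset$ and $|S\cap Y_i|\ge h$. This is a simple game.

**Lemma 4.** *The game in Example 1 has no dummy players, and its dependency degree is at most $k(k-1)+2s-1$.*

*Proof.* Define the following indicator functions:

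- $f(S)=1$ if, for some $i$, we have $R_i\subseteq S$ and $S\cap C_i\neq\emptyset$;
- $e_i(S)=1$ if $R_i\subseteq S$ and $S\cap C_i=\emptyset$;
- $g_i(S)=1$ if $|S\cap Y_i|\ge h$.

If $e_i(S)=1$, then $S$ contains no $R_j$ with $j\neq i$, because $a_{ji}\in R_j\cap C_i$. In that case $f(S)=0$ and $e_j(S)=0$ for all $j\ne i$. Therefore
$$
v=f+\sum_{i=1}^k e_ig_i. \tag{3}
$$
The function $f$ involves only selectors, and $e_ig_i$ involves only $R_i\cup C_i\cup Y_i$. So $a_{ij}$ can depend only on other selectors and on $Y_i\cup Y_j$. A member of $Y_i$ depends on at most $2(k-1)+s-1$ players. This proves the degree bound.

A member of $Y_i$ is a pivot for $R_i$ together with $h-1$ other members of $Y_i$. The selector $a_{ij}$ is a pivot for $(R_i\cup Y_i)\setminus\{a_{ij}\}$. ∎

**Theorem 4.** *For $d\ge3$ we have $M(d)\ge(d/3)^{3/2}$. Moreover, there are superadditive simple games of dependency degree at most $d$ with $\Omega(d^{3/2})$ non-dummy players.*

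*Proof.* In Example 1, take $k=\lfloor\sqrt{d/3}\rfloor+1$ and $s=\lfloor(d+1-k(k-1))/2\rfloor$. Since $k(k-1)\le2d/3$, we have $s\ge1$. By Lemma 4, the dependency degree is at most $d$ and nobody is a dummy. The number of players is
$$
k(k-1)+ks\;\ge\;\frac k2\big(d-(k-1)(k-2)\big)\;\ge\;\frac{kd}{3}\;\ge\;(d/3)^{3/2}.
$$

For the second claim, add one new selector for each unordered pair $\{i,j\}$, and put her in both $R_i$ and $R_j$. Any two winning coalitions now intersect, so the game is superadditive. Equation (3) still holds, each selector still affects two committees, and no committee member is a dummy. The dependency degree is at most $\frac32k(k-1)+2s$. For $d\ge12$, take $k=\lfloor\sqrt{d/3}\rfloor$ and $s=\lfloor d/4\rfloor$. ∎

### 4.2 Narrower and Wider Classes

The exponent changes if we either require weights or give up monotonicity.

**Theorem 5.** *Consider games of dependency degree at most $d$.*

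*(i) For weighted voting games, the maximum number of non-dummy players is $d+1$.*

*(ii) For arbitrary $\{0,1\}$-valued games, the maximum is at most $d^2+1$, and at least $d^2/16$ when $d\ge3$.*

*Proof.* (i) Suppose that two non-dummy players $i,j$ do not depend on each other, and that the weight of $i$ is at least that of $j$. By Lemma 1(i), $j$ is a pivot for some $T$ with $i\notin T$, and also for $T\cup\{i\}$. But $T\cup\{j\}$ wins, so $T\cup\{i\}$ already wins, a contradiction. Thus the non-dummy players form a clique. The unanimity game on $d+1$ players attains the bound.

(ii) Suppose that non-dummy players $i,j$ satisfy $D[i]\cap D[j]=\emptyset$. By Lemma 1(i), there is a coalition $T\subseteq N\setminus\{i,j\}$ to which both make a non-zero contribution. Both contributions equal $1-2v(T)$. Lemma 1(ii) then gives $v(T\cup\{i,j\})=2-3v(T)\notin\{0,1\}$, which is impossible. So any two non-dummy players are at distance at most two, and there are at most $1+d+d(d-1)$ of them.

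For the lower bound, take $s=1$ in Example 1 and delete $f$ from (3). The resulting game is $\{0,1\}$-valued and has $k^2$ players. None is a dummy, since $R_i\cup Y_i$ has value $1$ and removing any of its members gives value $0$. Each player is involved in at most two summands. Each summand involves $2k-1$ players, and any two share two players. The dependency degree is therefore at most $4k-5$. Take $k=\lfloor(d+5)/4\rfloor$. ∎

## 5 The Cost of Stability

For a monotone game, let
$$
\tau(v)=\min\{x(N): x\ge0,\ x(S)\ge v(S)\text{ for all }S\subseteq N\}.
$$
This is the least total payment that leaves no coalition wanting to deviate. When $v(N)>0$, the ratio $\tau(v)/v(N)$ is the *relative cost of stability*; it equals $1$ exactly when the core is non-empty. By linear programming duality,
$$
\tau(v)=\max\Big\{\sum_{S\neq\emptyset}\lambda_Sv(S):\ \lambda\ge0,\ \sum_{S\ni i}\lambda_S\le1\text{ for all }i\Big\}. \tag{4}
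$$

We begin with simple games. If $v(N)=1$, the *dual game* $v^*(S)=1-v(N\setminus S)$ is the simple game whose winning coalitions are the blocking coalitions of $v$.

**Theorem 6.** *Every simple game with $v(N)=1$ and dependency degree at most $d$ satisfies $\tau(v)\,\tau(v^*)\le2(d+1)$. If it is superadditive, then $\tau(v)\le\sqrt{2(d+1)}$.*

*Proof.* Take an optimal solution of (4) supported on winning coalitions, and divide it by $\tau(v)$. This gives a random winning coalition with all loads at most $1/\tau(v)$. In the same way, $v^*$ gives a random blocking coalition with all loads at most $1/\tau(v^*)$. Theorem 2 proves the first claim. If $v$ is superadditive, then $v\le v^*$, and hence $\tau(v)\le\tau(v^*)$. ∎

For real-valued games there are no blocking coalitions to work with. In their place we use random coalitions of high expected value, at many different loads. For $p\ge0$, let $V(p)$ be the maximum of $\mathbb E\,v(S)$ over random coalitions $S$ with all loads at most $p$.

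**Lemma 5.** *For a monotone game, $V$ is concave on $[0,\infty)$ and $0\le V(p)\le\min\{v(N),\,p\,\tau(v)\}$. Moreover, $V(p)=p\,\tau(v)$ for $p\le1/n$.*

*Proof.* Concavity follows by mixing distributions, and $0\le V(p)\le v(N)$ by monotonicity. If $x$ attains $\tau(v)$, then $\mathbb E\,v(S)\le\mathbb E\,x(S)\le p\,\tau(v)$.

Now let $\lambda$ be optimal in (4). Then $\sum_S\lambda_S\le n$. So for $p\le1/n$ we may choose each non-empty $S$ with probability $p\lambda_S$, and choose $\emptyset$ otherwise. This attains $p\,\tau(v)$. ∎

**Theorem 7.** *Every non-negative superadditive game of dependency degree at most $d$ satisfies*
$$\tau(v)\le13\sqrt{d+1}\;v(N).$$
*There are superadditive simple games of dependency degree at most $d$ with $\tau(v)\ge(1-o(1))\sqrt d$ as $d\to\infty$.*

*Proof.* If $v(N)=0$, then $v$ is identically zero. So assume that $v(N)=1$, and write $\tau=\tau(v)$ and $\Delta=d+1$.

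Fix $p,r>0$. Let $S_1,S_2,B$ be independent, with $S_1$ and $S_2$ attaining $V(p)$ and $B$ attaining $V(r)$. Put $Y=S_1\cup S_2$. We bound the three terms on the right of Theorem 1.

First, $\mathbb E\,v(Y)\le V(2p)$. Second, superadditivity gives $v(Y\setminus B)\le v(Y\cup B)-v(B)$. Since $V$ is concave and $V(0)=0$,
$$
\mathbb E\,v(Y\setminus B)\le V(r+2p)-V(r)\le 2p\,\frac{V(r)}{r}\le\frac{2p}{r}.
$$
Third, by Lemma 3 all loads in $Z$ are at most $2\Delta p^2r$. Lemma 5 then gives $\mathbb E\,v(Z)\le2\tau\Delta p^2r$.

Take expectations in Theorem 1 and divide by $2p$ to obtain
$$
\frac{V(p)}{p}-\frac{V(2p)}{2p}\le\frac1r+\tau\Delta pr .
$$
With $r=(\tau\Delta p)^{-1/2}$, the right-hand side equals $2\sqrt{\tau\Delta p}$.

Let $q=3/\tau$, and sum this inequality over $p=q/2,\,q/4,\dots$, stopping once $p\le1/n$. The left-hand side telescopes, and Lemma 5 yields
$$
\tau-\frac{V(q)}{q}\le2\sqrt{\tau\Delta q}\,\sum_{j\ge1}2^{-j/2}=2(1+\sqrt2)\sqrt{3\Delta}.
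$$
As $V(q)/q\le\tau/3$, we conclude that $\tau\le3\sqrt3\,(1+\sqrt2)\sqrt\Delta<13\sqrt\Delta$.

For the lower bound we use the example of Bachrach et al. (2009). The players are the $\ell^2+\ell+1$ points of a projective plane of prime order $\ell$, and a coalition wins if it contains a line. Any two lines meet, so the game is superadditive. Setting $\lambda_S=1/(\ell+1)$ for every line $S$ in (4) shows that $\tau(v)>\ell$. The dependency degree is at most $\ell^2+\ell$. The largest prime $\ell$ with $\ell^2+\ell\le d$ is $(1-o(1))\sqrt d$. ∎

The theorem fails for the supermodular degree, as the next example shows.

**Example 2.** The players are the edges of the complete graph on $k\ge3$ vertices, and a coalition wins if it contains all edges at some vertex. Any two of these $k$ stars intersect, so the game is superadditive. Each player lies in two stars, so $\tau(v)\ge k/2$ by (4). In a simple game, two players depend on each other positively exactly when they share a minimal winning coalition (Igarashi, Izsak, and Elkind 2018, Theorem 3). The supermodular degree is therefore $2(k-2)$, and the cost of stability is at least linear in it.

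Theorem 7 also extends our bound on the number of players beyond simple games.

**Corollary 1.** *In a non-negative superadditive game of dependency degree at most $d$,*
$$\sum_{i\in N}\max_{S\subseteq N\setminus\{i\}} v(i|S)\le13(d+1)^{3/2}\,v(N).$$
*If the game is integer-valued, the right-hand side bounds the number of non-dummy players, and this is tight up to a constant factor.*

*Proof.* Let $x$ attain $\tau(v)$. By Lemma 1(i), $v(i|S)\le v(D[i])\le x(D[i])$. Summing over $i$ gives at most $(d+1)\tau(v)$. In an integer-valued game, each non-dummy player contributes at least $1$ to the sum. For tightness, add up disjoint copies of the superadditive game in Theorem 4, or of a unanimity game when $d<12$. ∎

## 6 Concentration of the Shapley Value

Although about $d^{3/2}$ players can matter in a simple game, far fewer can hold substantial power. Let the players arrive at independent uniform times in $[0,1]$, with ties broken by index. The *Shapley value* $\phi_i$ is the probability that $i$ is a pivot for the set of earlier arrivals. Write $\phi_{(m)}$ for the $m$-th largest Shapley value.

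We use the following case of the inequality of Finner (1992). If events $F_1,\dots,F_t$ are determined by subsets of a family of independent random variables, and each variable lies in at most $d$ of the subsets, then
$$\Pr\Big[\bigcap_jF_j\Big]\le\prod_j\Pr[F_j]^{1/d}.$$

**Theorem 8.** *In a simple game of dependency degree at most $d$, where $d\ge1$, we have $\phi_{(m)}\le2^{-(m-1)/d}$ for every $m\le n$.*

*Proof.* Let $E_i\subseteq[0,1]^N$ be the event that $i$ is a pivot on arrival. These events are pairwise disjoint by monotonicity. By Lemma 1(i), $E_i$ is determined by the coordinates in $D[i]$.

For $j\ne i$, let $F_{ij}$ be the set of points that agree on $D[i]\cap D[j]$ with some point of $E_i$. This set is defined by finitely many linear inequalities, so it is measurable.

We claim that $F_{ij}$ and $F_{ji}$ are disjoint. Otherwise, some $y\in E_i$ and $z\in E_j$ agree on $D[i]\cap D[j]$. A point that agrees with $y$ on $D[i]$ and with $z$ on $D[j]$ would then lie in $E_i\cap E_j$. It follows that $\Pr[F_{ij}]\Pr[F_{ji}]\le1/4$.

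Let $J$ be a set of $m$ players with the largest Shapley values, and fix $i\in J$. We have $E_i\subseteq F_{ij}$ for all $j\neq i$. The event $F_{ij}$ uses coordinate $u$ only if $i,j\in D[u]$, which holds for at most $d$ players $j\ne i$. By Finner's inequality,
$$\phi_i\le\prod_{j\in J\setminus\{i\}}\Pr[F_{ij}]^{1/d}.$$
Multiplying over $i\in J$ gives $(\phi_{(m)})^m\le4^{-\binom m2/d}$, as required. ∎

**Corollary 2.** *Consider a simple game with $v(N)=1$ and dependency degree at most $d$, where $d\ge1$. For every $\varepsilon\in(0,1)$, some set of at most $\lceil d\log_2(2d/\varepsilon)\rceil$ players has total Shapley value at least $1-\varepsilon$. If all $n\ge2$ players have the same Shapley value, then $d\ge(n-1)/\log_2n$.*

*Proof.* The Shapley values sum to $1$. Those after the $m$-th sum to at most $2^{-m/d}/(1-2^{-1/d})\le2d\,2^{-m/d}$. For the second claim, apply Theorem 8 with $m=n$. ∎

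The rate of decay in Theorem 8 has the right order. In Example 1, take $s=\lfloor d/3\rfloor$ and any $k$ with $2\le k\le\sqrt{d/3}$. Let $U$ be the $h$-th arrival time in $Y_i$. The player arriving at that time is a pivot if all of $R_i$ and none of $C_i$ have arrived. We have
$$\mathbb E[U(1-U)]=\frac{h(s+1-h)}{(s+1)(s+2)}\ge\frac16 .$$
By Jensen's inequality, $Y_i$ has total Shapley value at least $6^{-(k-1)}$, which its members share equally. Thus $\phi_{(m)}\ge2^{-O(m/d)}/d$ for $m=ks$.

## 7 Constructing Dependency Graphs

With no bound on the degree, constructing the dependency graph of a simple game takes exponentially many value queries (Igarashi, Izsak, and Elkind 2018). Let $Q(n,d)$ be the number of queries that an optimal deterministic algorithm needs in the worst case, for $n$-player simple games promised to have dependency degree at most $d$.

**Theorem 9.** *Let $d\ge1$, $M=M(d)$ and $n\ge M$. Then*
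$$
M\log_2(n/M)\le Q(n,d)\le M\lceil\log_2n\rceil+O(M^32^d).
$$
*The algorithm in the upper bound determines the entire game.*

*Proof.* For the lower bound, place a game with $M$ non-dummy players on any $M$ of the $n$ players, and make the others dummies. Since $M\ge2$, the proof of Theorem 5(ii) shows that the non-dummy players are exactly the non-isolated vertices. We obtain at least $\binom nM\ge(n/M)^M$ distinct graphs, and each query returns one bit.

For the upper bound, we first learn a monotone function $w:2^K\to\{0,1\}$ of dependency degree at most $d$, where $|K|\le M$. Two queries tell whether $w$ is constant. If it is not, then by Lemma 2 it has at most $M2^d$ minimal winning coalitions and at most $M2^d$ maximal losing ones.

While the value of some coalition is not implied by those found so far, query it. With at most $M$ more queries, shrink it to a minimal winning coalition or enlarge it to a maximal losing one. The result is new each time, so $O(M^22^d)$ queries determine $w$.

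The main algorithm maintains a set $K$ of known non-dummy players, initially empty. In each round it learns the functions $v_0(S)=v(S)$ and $v_1(S)=v(S\cup(N\setminus K))$ on subsets of $K$. Both are monotone and have dependency degree at most $d$.

If $v_0=v_1$, monotonicity gives $v(T)=v_0(T\cap K)$ for all $T$, and we stop. Otherwise $v_0(S)=0$ and $v_1(S)=1$ for some $S$. Binary search along a maximal chain from $S$ to $S\cup(N\setminus K)$ finds a pivot outside $K$ with at most $\lceil\log_2n\rceil$ queries, and we add her to $K$. This happens at most $M$ times. ∎

## 8 Conclusions

We have shown that a simple game of dependency degree $d$ can have $\Theta(d^{3/2})$ non-dummy players and no more. We have also shown that the worst-case relative cost of stability of non-negative superadditive games is $\Theta(\sqrt d)$. Both upper bounds follow from one exchange inequality.

Three questions remain open. The first is the leading constant of $M(d)/d^{3/2}$, which our bounds place asymptotically between $0.19$ and $0.71$. The second is whether Corollary 1 holds for all monotone games. The third is whether a simple game in which all players have equal Shapley value must have dependency degree $\Omega(n)$.
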